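# Benign Overfitting in Two-layer ReLU Convolutional Neural Networks without Near-Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-parameterized network can fit corrupted labels and still predict almost optimally. For two-layer ReLU convolutional networks trained by gradient descent, the boundary between such benign overfitting and harmful overfitting has been located only when the dimension $d$ exceeds the square of the sample size $n$. We locate it in much lower dimension. Up to logarithmic factors, $d\gtrsim n/\epsilon$ suffices to reach training loss $\epsilon$ from an arbitrarily small initialization. For wide networks, exact interpolation needs only $d\gtrsim n^{3/2}$ at the standard initialization scale, and $d\gtrsim n$ at a larger scale. In every case, our upper and lower bounds on the excess risk have matching exponents up to constants. For wide networks we also allow every label-flipping rate below $1/2$ and determine the test error, including its constants.

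## 1 Introduction

A predictor overfits *benignly* if it fits noisy training data while its test error stays close to the Bayes risk. The phenomenon is well understood for linear models (Bartlett et al., 2020; Chatterji and Long, 2021). For neural networks, one must also follow a non-convex training process.

Kou, Chen, Chen and Gu (2023) did this for two-layer ReLU convolutional neural networks (CNNs). They showed that a single ratio of signal strength, sample size and dimension decides whether overfitting is benign. Their theorem assumes $d=\tilde\Omega(n^2)$, as do its extensions (Meng et al., 2024; Shang et al., 2024). In that dimension, the gradient of one example outweighs the worst possible interference from all the others. A filter that is active on an example of its own class therefore stays active.

Below $n^2$ this argument fails, and an example may lose every filter that could fit it. Leaky activations avoid the difficulty, because they always pass a gradient (Karhadkar et al., 2024). This leaves the following question.

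> *Does the transition between benign and harmful overfitting in ReLU networks persist when the data are not nearly orthogonal?*

We show that it does.

### 1.1 Problem Setup

We keep the data model of Kou et al. (2023).

**Definition 1.1.** Fix $\mu\in\mathbb R^d\setminus\{0\}$, $\sigma_p>0$ and $p\in[0,1/2)$. A pair $(x,y)\sim\mathcal D$ is produced by the following independent choices.

1. The clean label $\hat y$ is uniform on $\{\pm1\}$. The observed label $y$ equals $-\hat y$ with probability $p$, and $\hat y$ otherwise.
2. The noise is $\xi\sim N(0,\sigma_p^2I_d)$.
3. The input $x=(x^{(1)},x^{(2)})$ consists of the patches $\hat y\mu$ and $\xi$ in random order.

Given $n$ independent examples and the CNN $f$ of Section 3, the training loss and test error are
$$L_S(W)=\frac1n\sum_{i=1}^n\ell\big(y_if(W,x_i)\big),\qquad L^{0-1}_{\mathcal D}(W)=\mathbb P\big(y\ne\operatorname{sign}f(W,x)\big),$$
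where $\ell(z)=\log(1+e^{-z})$ and $\operatorname{sign}0=1$.

### 1.2 Main Contributions

Write $\Lambda=n\|\mu\|^4/(\sigma_p^4d)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.2 (Informal).** Under Condition 4.1, gradient descent reaches training loss $\epsilon$ with test error $p+e^{-\Theta(1+\Lambda)}$ in each of these cases.

1. The initialization is arbitrarily small, $p\le1/6$, and $d=\tilde\Omega(n\min\{\epsilon^{-1},n\})$.
2. The initialization has the standard scale, the network is wide, $p<1/2$, and $d=\tilde\Omega(n^{3/2})$.
3. The initialization is suitably large, the network is wide, $p<1/2$, and $d=\tilde\Omega(n)$.

In cases 2 and 3, the test error is $p+(1-2p)\Phi\big(-(1-2p)G\sqrt\Lambda\big)+o(1)$ for an explicit $G\in[1,2]$.

- Case 1 contains the theorem of Kou et al. (2023). For a fixed target loss, it lowers the dimension from quadratic to linear in $n$.
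- Cases 2 and 3 depend on $\epsilon$ only through logarithms. They give zero training error in sub-quadratic dimension.
- The formula describes the whole transition. It also shows that lazy training needs a value of $\Lambda$ four times as large as non-lazy training does to reach the same error.

## 2 Related Work

**Benign overfitting of linear models.** Bartlett et al. (2020) characterized benign overfitting in regression. Chatterji and Long (2021) and Cao et al. (2021) bounded the risk of maximum-margin classifiers on mixtures. Chatterji and Long introduced the strategy of comparing loss derivatives across examples, which we also use.

**Benign overfitting of neural networks.** Frei et al. (2022) treated smoothed leaky ReLU networks. Xu and Gu (2023) and George et al. (2023) treated fully connected ReLU networks. Cao et al. (2022) introduced the signal-noise decomposition for CNNs. Kou et al. (2023) extended it to ReLU with label noise, Meng et al. (2024) to XOR data, and Shang et al. (2024) to two trainable layers. All these results use nearly orthogonal data. Dana et al. (2025) likewise assume $d\gtrsim n^2$ to prove interpolation by gradient flow. Kernel approximations reach lower dimensions for other data models (Montanari and Zhong, 2022; Park et al., 2025).

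**Beyond near-orthogonality.** Karhadkar et al. (2024) reached $d=\Omega(n)$ for leaky ReLU networks with the hinge loss. We follow them in using singular values of the noise matrix in place of pairwise correlations. Their bounds degenerate as the leak tends to zero, and their benign and harmful regimes are separated by a gap that contains $\Lambda\asymp1$. Hashimoto (2026) proved two-sided error bounds for leaky ReLU networks without label noise, including for strong signals. For isotropic noise, his conditions still imply $d\gtrsim n^2$.

## 3 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and a tilde also hides logarithms. We write $o(1)$ for a quantity that tends to zero as the constant $C$ in Condition 4.1 grows, uniformly in all other parameters.

**Two-layer CNNs.** With $\sigma(z)=\max\{z,0\}$ and $2m$ filters $w_{j,r}\in\mathbb R^d$, let
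$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\big].$$

**Training algorithm.** The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$ variables, with $\sigma_0>0$. We run $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$ with the convention $\sigma'(0)=1$. The normalized step size and initialization scale are
$$a=\frac{\eta\sigma_p^2d}{nm},\qquad s=\sigma_0\sigma_p\sqrt d .$$
Thus $s$ is the typical size of an initial pre-activation on a noise patch, and $s=1$ is the standard scale.

## 4 Main Results

**Condition 4.1.** Let $\delta\in(0,1/2)$, let $T\ge1/a$ be an integer, and put $\zeta=\log(nmT/\delta)$. For a sufficiently large constant $C$, assume:

1. $n\ge C\log(1/\delta)$ and $m\ge C\log(n/\delta)$.
2. $d\ge Cn\sigma_p^{-2}\|\mu\|^2\log T$.
3. $a\le1/C$.
4. $s^2\le n\min\{m,d\}/(Cd\log(n/\delta))$.

Assume also one of the following.

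- **(A)** $p\le1/6$ and $d\ge Cn\min\{aT\log^4T,\ n\log^2T\}$.
- **(B)** $p<1/2$, $a\le\sqrt{n/d}$ and $d\ge C\zeta^6\max\{n,\ n^{3/2}/s,\ n^{3/2}/s^2\}$.

**Theorem 4.2.** There are constants $C,C_0,\dots,C_3$, absolute in case (A) and depending only on $p$ in case (B), with the following property. Under Condition 4.1, with probability at least $1-\delta$, every integer $t\in[1/a,T]$ satisfies:

1. $L_S(W^{(t)})\le C_0/(at)$.
2. If $\Lambda\ge C_1$, then $L^{0-1}_{\mathcal D}(W^{(t)})\le p+\exp(-\Lambda/C_2)$.
3. For every $\Lambda$, $L^{0-1}_{\mathcal D}(W^{(t)})\ge p+\frac{1-2p}{5}\exp(-C_3\Lambda)$.

For the exact formula, let $Z\sim N(0,1)$ and define
$$\Psi(\lambda)=\frac\lambda2+\mathbb E\min\{\sigma(sZ),\lambda\},\qquad \lambda^\circ(0)=0,\qquad\lambda^\circ(t+1)=\lambda^\circ(t)+\frac{a}{1+e^{\Psi(\lambda^\circ(t))}}.$$
The slope of $\Psi$ on $[0,\infty)$ lies in $[1/2,1]$. Hence $G_t=\lambda^\circ(t)/\Psi(\lambda^\circ(t))$ lies in $[1,2]$.

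**Theorem 4.3.** Fix $\vartheta>0$, and assume case (B) of Condition 4.1 with $C=C(p,\vartheta)$ large enough. With probability at least $1-\delta$, every integer $t\in[1/a,T]$ satisfies
$$\Big|L^{0-1}_{\mathcal D}(W^{(t)})-p-(1-2p)\,\Phi\big(-(1-2p)G_t\sqrt\Lambda\big)\Big|\le\vartheta .$$

**Remark 4.4.** Taking $T=\lceil C_0/(a\epsilon)\rceil$ gives training loss at most $\epsilon$. The training error is zero once $\epsilon<(\log2)/n$.

- In case (A) with $a=1/C$, the requirement on $d$ holds once $d\gtrsim n\epsilon^{-1}\log^4(2/\epsilon)$. No logarithm of $n$ appears.
- In case (B), suppose $n\ge C\log(n/\delta)$. The choice $s=1$, $m\ge C(d/n)\log(n/\delta)$ requires $d=\tilde\Omega(n^{3/2})$. The choice $m=d$, $s^2=n/(C\log(n/\delta))$ requires $d=\tilde\Omega(n)$.

Item 2 of Condition 4.1 implies $\Lambda\le d/n$. Within this signal range, the benign regime is therefore empty unless $d\gtrsim n$.

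**Remark 4.5.** We have $\lambda^\circ(t)\asymp\log(e+at)$. If $s\gg\log(e+at)$, the noise pre-activations move little relative to their initial size, so training is lazy and $G_t\to1$. If $s\ll\log(e+at)$, they move far beyond their initial size, and $G_t\to2$.

**Comparison with prior works.** Condition 4.1 of Kou et al. (2023) implies case (A) with $T$ equal to their horizon $T^*$. For $p\le1/6$ and small $\Lambda$, part 3 above gives their lower bound $p+0.1$. Their main theorem is thus a special case of Theorem 4.2. Besides lowering the dimension, case (A) drops their assumption $\|\mu\|^2\gtrsim\sigma_p^2\log(n/\delta)$, allows a step size $m$ times larger, and shows that their exponent is tight. We retain their upper bound on $\|\mu\|$. Appendix A summarizes the conditions.

## 5 Overview of Proof Techniques

Divide all patches by $\sigma_p\sqrt d$ and multiply all filters by the same number. This leaves $f$ unchanged. The noise vectors become $u_i\sim N(0,I/d)$, the signal becomes a vector $v$ of norm $\nu$, and $w_{j,r}(0)\sim N(0,s^2I)$. Put
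$$U=[u_1,\dots,u_n],\quad E=U^\top U-I,\quad\omega=\sqrt{n/d},\quad\kappa=n\nu^2=\omega\sqrt\Lambda,$$
$$\iota=\log T,\qquad L_t=\log(e+at).$$
Then $1\le L_t\le\iota\le\zeta$ for $t\le T$, and $\kappa\iota\le1/C$. Let
$$h_t(z)=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r}(t),z\rangle),\qquad\bar w(t)=\frac1m\sum_{j,r}j\,w_{j,r}(t).$$
The margin of example $i$ is $M_i(t)=y_i[h_t(u_i)+h_t(\hat y_iv)]$. Write $g(x)=1/(1+e^x)$, $g_i=g(M_i)$ and $z_{j,r,i}=\langle w_{j,r},u_i\rangle$. A filter is *active* on $i$ if $z_{j,r,i}\ge0$. The symbol $\Delta$ denotes a one-step increment.

**Definition 5.1** (Signal-noise decomposition; Cao et al., 2022). Gradient descent gives
$$w_{j,r}(t)=w_{j,r}(0)+j\gamma_{j,r}(t)v+\sum_i\rho_{j,r,i}(t)u_i,$$
where the coefficients start at zero and
$$\Delta\gamma_{j,r}=a\sum_iy_i\hat y_ig_i\mathbf 1\{\hat y_i\langle w_{j,r},v\rangle\ge0\},\qquad\Delta\rho_{j,r,i}=a\,jy_i\,g_i\mathbf 1\{z_{j,r,i}\ge0\}.\tag{1}$$
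Define
$$\lambda_i(t)=a\sum_{\tau<t}g_i(\tau),\qquad Q_i=\frac1m\sum_{j,r}|\rho_{j,r,i}|,\qquad R^2=\frac1m\sum_{j,r}\|\rho_{j,r}\|^2.$$

Each $|\rho_{j,r,i}|$ is nondecreasing and at most $\lambda_i$, and $|\gamma_{j,r}|\le\|\lambda\|_1$. Moreover,
$$z_{j,r,i}(t)=z_{j,r,i}(0)+\rho_{j,r,i}(t)+X_{j,r,i}(t),\qquad X_{j,r}=E\rho_{j,r}+j\gamma_{j,r}U^\top v.\tag{2}$$
We call $X$ the *interference*.

### 5.1 Key Technique 1: Maximal Control of the Interference

When $d\ll n^2$, the interference has no small worst-case bound in each coordinate. It is still small in mean square, because $\|E\|\lesssim\omega$. A filter that switches off once may never recover, so this bound must hold with the maximum over time inside the sum over examples. A Rademacher–Menshov argument provides it.

Only $\tilde O(n^2/d)$ examples can then behave exceptionally. In case (A), they are too few to disturb the others before time $T$. The outcome is the following proposition.

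**Proposition 5.2.** There is an absolute constant $K\ge1$ such that, on the event of Lemma B.1, all $t\le T$ satisfy
$$R(t)\le K\sqrt n\,L_t,\qquad\|\lambda(t)\|_1\le KnL_t.$$
In case (B), at every such time, each example $i$ has at least $m/4$ active filters with $j=y_i$.

### 5.2 Key Technique 2: A Self-bounding Estimate for Activation Changes

Exact interpolation requires control of every example. We approximate $\rho_{j,r,i}$ by an explicit function of its initial pre-activation. The interference created by this approximation is small in every coordinate, by independence.

The approximation error is governed by the fraction of pre-activations whose sign the interference can change. That fraction is in turn governed by the approximation error. Closing this loop bounds the interference on every example, averaged over filters, by $\tilde O\big(n^{3/2}/(d\min\{1,s\})\big)$. In case (B), this is much smaller than $s$.

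### 5.3 Key Technique 3: Odd-Even Decomposition of the Network

Since $\sigma(z)=(z+|z|)/2$,
$$h_t(z)=\tfrac12\langle\bar w(t),z\rangle+h_t^{\rm e}(z),\qquad h_t^{\rm e}(z)=\frac1{2m}\sum_{j,r}j\,|\langle w_{j,r}(t),z\rangle|.\tag{3}$$
By symmetry of the data, the network errs at least half as often as the linear classifier $\bar w(t)$. This gives the exponential lower bound. In case (B), the even part is negligible on fresh noise, which gives the exact formula.

## 6 Conclusion and Future Work

The transition at $n\|\mu\|^4\asymp\sigma_p^4d$ does not depend on near-orthogonality. It persists down to dimensions linear in $n$, and for wide networks it follows an explicit Gaussian curve.

Two questions remain open. For arbitrarily small initialization and $n\ll d\ll n^2$, we prove training loss $\tilde O(n/d)$ but not zero training error. We also do not treat signals stronger than item 2 of Condition 4.1 permits.

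## Appendix A. Comparison of Conditions

The table lists sufficient conditions for training loss $\epsilon$, omitting constants and logarithms. Every row also assumes item 2 of Condition 4.1.

| Result | Dimension | Scale $s$ | Width | Noise rate |
|---|---|---|---|---|
| Kou et al. (2023) | $n^2$ | $\le\sqrt{n/d}$ | logarithmic | $p\le1/C$ |
| Case (A) | $n\min\{\epsilon^{-1},n\}$ | $\le\sqrt{n\min\{m,d\}/d}$ | logarithmic | $p\le1/6$ |
| Case (B), standard scale | $n^{3/2}$ | $1$ | $d/n$ | $p<1/2$ |
| Case (B), large scale | $n$ | $\sqrt n$ | $d$ | $p<1/2$ |

## Appendix B. Preliminary Lemmas

We use three standard facts.

- **Singular values** (Davidson and Szarek, 2001). For $N\ge k$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$.
- **Gaussian concentration.** A $b$-Lipschitz function of a standard Gaussian vector is within $x$ of its mean, except with probability $2e^{-x^2/(2b^2)}$.
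- **DKW inequality** (Massart, 1990). The empirical distribution function of $m$ i.i.d. variables is uniformly within $x$ of the true one, except with probability $2e^{-2mx^2}$.

A *label class* is one of the four sets $\{i:(y_i,\hat y_i)=(y,\hat y)\}$. Let $P$ be the orthogonal projection onto $\operatorname{span}(v,u_1,\dots,u_n)$. Let $W(t)$ be the $2m\times d$ matrix of rescaled filters. Item 4 of Condition 4.1 gives
$$s^2(m^{-1}+d^{-1})\log(n/\delta)\le2\omega^2/C.\tag{4}$$

**Lemma B.1.** With probability at least $1-\delta$, the following hold.

- **(P1)** Each label class has its expected size up to $o(n)$. Also $\|E\|\lesssim\omega$ and $\|U^\top v\|\lesssim\nu\omega$.
- **(P2)** For each $z\in\{u_1,\dots,u_n,\pm v\}$ and each $j$, the empirical distribution function of $(\langle w_{j,r}(0),z\rangle)_{r\le m}$ is uniformly within $O(\sqrt{\log(n/\delta)/m})$ of that of $N(0,s^2\|z\|^2)$. Also $|h_0(z)|=o(\omega)$.
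- **(P3)** We have $\|W(0)\|^2\lesssim s^2(m+d)$ and $\|\bar w(0)\|=o(\sqrt n)$. Also $\big|\frac1m\sum_{j,r}j\|w_{j,r}(0)\|\big|\le1$ and $\frac1m\sum_{j,r}\|Pw_{j,r}(0)\|^2\lesssim s^2n$.

In case (B), the following also hold for all indices.

- **(P4)** We have $|E_{ik}|\lesssim\sqrt{\zeta/d}$, $|\langle u_i,v\rangle|\lesssim\nu\sqrt{\zeta/d}$ and $\|(I-P)w_{j,r}(0)\|\ge s\sqrt d/2$.
- **(P5)** For each label class $\mathcal I$,
$$\sup_x\Big|\sum_{k\in\mathcal I}E_{ik}\mathbf 1\{z_{j,r,k}(0)\ge x\}\Big|\lesssim\omega\sqrt\zeta.$$

*Proof.* (P1) follows from Hoeffding's inequality, the singular value bound, and $U^\top v\sim N(0,\nu^2I_n/d)$.

For (P2), condition on the data and apply the DKW inequality with a union bound. The variable $h_0(z)$ is centered and is $s\|z\|\sqrt{2/m}$-Lipschitz in the standardized initialization. Its bound follows from (4).

The first claim of (P3) is the singular value bound. The others follow from Gaussian concentration and (4). Indeed, $\bar w(0)\sim N(0,2s^2I/m)$, the signed sum of norms is centered and $s\sqrt{2/m}$-Lipschitz, and $P$ has rank at most $n+1$.

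(P4) follows from Gaussian concentration and a union bound, since $d\ge Cn\zeta$. For an inner product, first condition on one of the two vectors.

For (P5), fix $i,j,r,\mathcal I$ and condition on everything except $u_i$. As $x$ varies, the set $J=\{k\in\mathcal I\setminus\{i\}:z_{j,r,k}(0)\ge x\}$ takes at most $n$ values. None of them depends on $u_i$. A Gaussian tail bound and a union bound over all choices give
$$\Big|\Big\langle u_i,\sum_{k\in J}u_k\Big\rangle\Big|\lesssim\sqrt{\zeta/d}\,\Big\|\sum_{k\in J}u_k\Big\|.$$
By (P1), the last norm is $O(\sqrt n)$ and the omitted term $E_{ii}$ is $O(\omega)$. ∎

All later statements are made on this event. The next lemma is a form of the classical Rademacher–Menshov argument.

**Lemma B.2.** Let $q(0)=0,q(1),\dots,q(t)\in\mathbb R^n$ with $t\le T$. Then
$$\sum_i\max_{\tau\le t}(Eq(\tau))_i^2\lesssim\omega^2\iota^2\sum_k\Big(\max_{\tau\le t}|q_k(\tau)|\Big)\Big(\sum_{\tau<t}|\Delta q_k(\tau)|\Big).$$

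*Proof.* Let $q[J]$ be the increment of $q$ over a dyadic interval $J\subset[0,t)$. Each $[0,\tau)$ is a disjoint union of $O(\iota)$ such intervals. By Cauchy–Schwarz, the left side is at most
$$O(\iota)\sum_J\|Eq[J]\|^2\lesssim\iota\omega^2\sum_J\|q[J]\|^2.$$
The intervals of one fixed length are disjoint. Their contribution to $\sum_Jq_k[J]^2$ is therefore at most $2\max_\tau|q_k|\sum_\tau|\Delta q_k|$. There are $O(\iota)$ lengths. ∎

## Appendix C. Signal-noise Decomposition Coefficient Analysis

Fix $1\le t\le T$ and write $L=L_t$. Define
$$X^*_{j,r,i}=\max_{\tau\le t}|X_{j,r,i}(\tau)|,\qquad Y_{j,r,i}=\max_{1\le\tau\le t}\frac{|X_{j,r,i}(\tau)|}{\min\{1,a\tau\}},\qquad\beta_i^2=\frac1m\sum_{j,r}Y_{j,r,i}^2.$$
Since $X^*\le Y$, we have $\frac1m\sum_{j,r}X^*_{j,r,i}\le\sqrt2\beta_i$.

### C.1 One Filter and One Example

Let $\varphi_{+1}(z,\lambda)=\lambda\mathbf 1\{z\ge0\}$ and $\varphi_{-1}(z,\lambda)=-\min\{\sigma(z),\lambda\}$.

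**Lemma C.1.** Fix $(j,r,i)$ and omit these indices. For $\tau\le t$,
$$|\sigma(z(\tau))-\sigma(z(0))-\rho(\tau)|\le2X^*+a,\tag{5}$$
$$|\rho(\tau)-\varphi_{jy_i}(z(0),\lambda_i(\tau))|\le X^*+a+\lambda_i(\tau)\mathbf 1\{|z(0)|\le X^*\}.\tag{6}$$

*Proof.* First let $j=y_i$, so that $\rho\ge0$. The upper bound in (5) follows from (2), and so does the lower bound when $\rho(\tau)=0$. If $\rho(\tau)>0$, the first activation shows that $z(0)\ge-X^*$. Then $z(\tau)\ge\sigma(z(0))+\rho(\tau)-2X^*$, which proves (5). The filter is always active if $z(0)>X^*$, and never active if $z(0)<-X^*$. This proves (6).

Now let $j=-y_i$, so that $\rho\le0$. The last step at which $\rho$ moved, if there is one, shows that
$$|\rho(\tau)|\le\sigma(z(0))+X^*+a.$$
Thus both $0$ and $z(\tau)$ are at most $\sigma(z(0))+\rho(\tau)+X^*+a$. Also $\sigma(z(\tau))\ge\sigma(z(0))+\rho(\tau)-X^*$. This proves (5).

If the filter was active at all earlier steps, then $|\rho(\tau)|=\lambda_i(\tau)$. Otherwise, an inactive step gives $|\rho(\tau)|\ge\sigma(z(0))-X^*$. Together with the displayed bound and $|\rho|\le\lambda_i$, this proves (6). ∎

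Multiplying the expression in (5) by $jy_i/m$ and summing over filters gives
$$|y_ih_\tau(u_i)-Q_i(\tau)|\le3\beta_i+2a+o(\omega).\tag{7}$$

### C.2 Interference and Regular Examples

We prove Proposition 5.2 by induction. Sections C.2 and C.3 assume the following hypothesis.

**(H$_t$)** We have $R(t)\le2K\sqrt nL$ and $\|\lambda(t)\|_1\le2KnL$. In case (B), the activity claim of Proposition 5.2 holds at all times $\tau<t$.

In these two sections, implied constants do not depend on $K$. The constant $C$ is chosen after $K$, so terms $o(1)$ may absorb it.

**Lemma C.2.** We have $\|\beta\|^2\lesssim K^2n\omega^2\iota^4$ and $\max_i\beta_i^2\lesssim K^2n\omega^2\iota^2$. For all $i$ and $\tau\le t$,
$$|h_\tau(\pm v)|\le O(K\kappa L)+o(\omega L)=o(1),\tag{8}$$
$$|M_i(\tau)-Q_i(\tau)|\le3\beta_i+o(1),\qquad Q_i(t)\lesssim L+\beta_i.\tag{9}$$

*Proof.* By (1) and (P1), every step satisfies $\|\Delta X_{j,r}\|\lesssim a\omega\sqrt n$. Consider a block $2^k\le\tau<2^{k+1}$. By the triangle inequality, the vector of coordinatewise maxima of $|X_{j,r}(\tau)|/(a\tau)$ over the block has norm $O(\omega\sqrt n)$. The times $\tau\le1/a$ are covered by $O(\iota)$ blocks.

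For the remaining times, the denominator in $Y$ is $1$. The coordinates of $\rho_{j,r}$ are monotone, so Lemma B.2 gives
$$\sum_i(X^*_{j,r,i})^2\lesssim\omega^2\iota^2\|\rho_{j,r}(t)\|^2+\nu^2\omega^2\|\lambda(t)\|_1^2.$$
Summing over filters and using (H$_t$) bounds $\|\beta\|^2$.

To bound a single $\beta_i$, use $\|X_{j,r}(\tau)\|\lesssim a\tau\omega\sqrt n$ for $\tau\le1/a$. For later times use $\|X_{j,r}(\tau)\|\lesssim\omega(\|\rho_{j,r}(t)\|+\nu\|\lambda(t)\|_1)$.

Next, (P1) and (H$_t$) give
$$\frac1m\sum_{j,r}\big|\langle w_{j,r}(\tau)-w_{j,r}(0),v\rangle-j\nu^2\gamma_{j,r}(\tau)\big|\lesssim\nu\omega R(t)\lesssim K\sqrt\kappa\,\omega L=o(\omega L).\tag{10}$$
Since $\nu^2|\gamma_{j,r}|\le2K\kappa L$ and $h_0(\pm v)=o(\omega)$, this proves (8). With (7), it gives the first part of (9).

Finally, put $q=Q_i-3\beta_i-1$. Then $q\le M_i$, so $0\le\Delta q\le2a\min\{1,e^{-q}\}$. Hence $e^q$ increases by at most $4a$ per step, and $q(t)\le\log(1+4at)$. ∎

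Let $\mathcal B=\{i:\beta_i>C^{-1/4}\}$, and call the other examples *regular*. Then $\sum_{i\in\mathcal B}(1+\beta_i)\le2\sqrt C\|\beta\|^2$.

If $d\ge Cn^2\iota^2$, the bound on $\max_i\beta_i$ shows that $\mathcal B$ is empty. Under the other dimension assumptions, we use the bound on $\|\beta\|$. This gives
$$\|\beta\|^2=o(n),\qquad|\mathcal B|=o(n),\qquad\text{and in case (A),}\quad\sum_{i\in\mathcal B}(1+\beta_i)=o\Big(\frac n{aT}\Big).\tag{11}$$

**Lemma C.3.** For regular $i,k$ and $\tau\le t$,
$$e^{Q_i(\tau)}\asymp1+a\tau,\qquad g_i(\tau)\asymp\frac1{1+a\tau},\qquad g_i(\tau)\le4.5\,g_k(\tau).$$
Moreover $\lambda_i(t)\lesssim L$. If $at\ge1$, then $Q_i(t)\asymp\lambda_i(t)\asymp L$.

*Proof.* For $\tau\le\min\{t,1/a\}$ we have $Q_i\le2$. Thus $M_i\le3$ and $g_i\ge1/22$ at these times. It follows that $\lambda_i(\tau)\ge\min\{1,a\tau\}/22$ for all $\tau\le t$.

Consider a filter with $j=y_i$, $z_{j,r,i}(0)\ge0$ and $Y_{j,r,i}\le1/22$. By (2) and induction on $\tau$, it stays active and has $\rho_{j,r,i}=\lambda_i$. By (P2) and Markov's inequality, there are at least $(1/2-o(1)-484\beta_i^2)m$ such filters. Therefore
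$$\Delta Q_i=a\theta_ig_i\qquad\text{with}\qquad\theta_i\in[1/2-o(1),2].$$

We integrate this recursion with $H(q)=q+e^q-1$, a device also used by Meng et al. (2024). Since $H'=1/g$, (9) gives $\Delta H(Q_i)=(1+o(1))a\theta_i$. Hence
$$(1/2-o(1))a\tau\le H(Q_i(\tau))\le(2+o(1))a\tau.$$
As $e^q-1\le H(q)\le2(e^q-1)$ for $q\ge0$, all the order estimates follow.

For the ratio, note that $H(Q_k)\le4.2H(Q_i)$. If $Q_k\ge Q_i$, then
$$1+e^{Q_k}=H(Q_k)+2-Q_k\le4.2(1+e^{Q_i})+3.2(Q_i-2)\le4.4(1+e^{Q_i}),$$
because $(q-2)e^{-q}\le e^{-3}$. The same conclusion is trivial if $Q_k<Q_i$. Now apply (9). ∎

### C.3 Control of Every Example in Case (B)

The next lemma compares the dynamics with an auxiliary sequence, in the spirit of the virtual sequences of Meng et al. (2024).

**Lemma C.4.** Let $\lambda$ and $\lambda'$ start at zero and satisfy
$$\Delta\lambda=a\,g(\Psi(\lambda)+b(\tau)),\qquad\Delta\lambda'=a\,g(\Psi(\lambda')+b'(\tau)).$$
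If $|b(\tau)-b'(\tau)|\le\alpha$ for $\tau<t$, then $|\lambda(\tau)-\lambda'(\tau)|\le2\alpha+a$ for $\tau\le t$.

*Proof.* If $\lambda-\lambda'\ge2\alpha$, then $\Psi(\lambda)+b\ge\Psi(\lambda')+b'$, so the difference does not increase. Otherwise it increases by at most $a$. The same holds with the two sequences exchanged. ∎

Put $\varpi=\omega/\min\{1,s\}$. Case (B) and (4) give
$$\varpi\zeta^3\le C^{-1/2},\qquad a\le\omega\le\varpi,\qquad\sqrt{\log(n/\delta)/m}\lesssim\varpi.$$
By (P1) and (P2), the empirical distribution function of $(z_{j,r,i}(0))_r$ is therefore uniformly within $O(\varpi)$ of that of $sZ$. By (H$_t$) and (9),
$$\lambda_i(t)\le4Q_i(t)\lesssim L+\beta_i.\tag{12}$$
As in lazy-training analyses (Du et al., 2019), we count the pre-activations that start close to zero. Define
$$\pi_i=\frac1m\#\{(j,r):|z_{j,r,i}(0)|\le X^*_{j,r,i}\},\qquad e_i=\beta_i+\zeta(\pi_i+\varpi).$$

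**Lemma C.5.** In case (B), the following hold.

1. For $\tau\le t$, both $|Q_i-\Psi(\lambda_i)|$ and $|M_i-\Psi(\lambda_i)-y_ih_\tau(\hat y_iv)|$ are $O(e_i)$.
2. We have $\frac1n\sum_ie_i\lesssim K\varpi\zeta^3$.
3. At time $t$, each example $i$ has at least $m/4$ active filters with $j=y_i$.

*Proof.* **Step 1: the margins.** We have $\varphi_{-1}(z,\lambda)=-\int_0^\lambda\mathbf 1\{z\ge x\}\,dx$. The bound on the empirical distributions thus gives
$$\frac1m\sum_{j,r}|\varphi_{jy_i}(z_{j,r,i}(0),\lambda)|=\Psi(\lambda)+O(\varpi\lambda).$$
Summing (6) over filters and using (12),
$$|Q_i-\Psi(\lambda_i)|\lesssim\beta_i+a+\lambda_i(t)(\pi_i+\varpi)\lesssim e_i.$$
Together with (7), this proves part 1.

**Step 2: reference coefficients.** Define $\lambda_k^*(0)=0$ and
$$\Delta\lambda_k^*=a\,g\big(\Psi(\lambda_k^*)+y_kh_\tau(\hat y_kv)\big).$$
This sequence depends on $k$ only through its label class. By (8), $e^{\lambda_k^*/2}$ increases by $O(a)$ per step, so $\lambda^*_k\lesssim\zeta$. Part 1 and Lemma C.4 give $|\lambda_k-\lambda_k^*|\lesssim e_k$.

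Put $\rho^*_{j,r,k}=\varphi_{jy_k}(z_{j,r,k}(0),\lambda_k^*)$ and $q=\rho-\rho^*$. The functions $\varphi_{\pm1}$ are monotone and $1$-Lipschitz in $\lambda$. Hence (6) and (12) give
$$\frac1m\sum_{j,r}\max_{\tau\le t}|q_{j,r,k}|\lesssim e_k,\qquad\sum_{\tau<t}|\Delta q_{j,r,k}|\lesssim\zeta+\beta_k.\tag{13}$$
Apply (P5) to each label class, using the integral formula for $\varphi_{-1}$. This gives $|(E\rho^*_{j,r})_i|\lesssim\omega\zeta^{3/2}$. The dependence of $\lambda^*$ on the data is harmless, because (P5) is uniform in the threshold.

By (P4) and (H$_t$), we also have $|\gamma_{j,r}\langle u_i,v\rangle|\lesssim K\omega\zeta^{3/2}$. Therefore
$$|X_{j,r,i}(\tau)-(Eq_{j,r}(\tau))_i|\lesssim K\omega\zeta^{3/2}\qquad(\tau\le t).\tag{14}$$

**Step 3: the self-bounding inequality.** Let $\bar\pi=\frac1n\sum_k\pi_k$. Since $\pi_k\le2$,
$$e_k(\zeta+\beta_k)\lesssim\beta_k^2+\zeta\beta_k+\zeta^2(\pi_k+\varpi).$$
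By Lemma C.2 and $K\omega\zeta\le1$, the average of the right side over $k$ is $O(\zeta^2(\bar\pi+K\varpi\zeta))$. Lemma B.2 and (13) now give
$$\frac1{nm}\sum_{j,r,i}\max_{\tau\le t}(Eq_{j,r}(\tau))_i^2\lesssim\omega^2\zeta^4(\bar\pi+K\varpi\zeta).$$

Set $x=K_1K\omega\zeta^2$ for a large absolute constant $K_1$. By (14), each triple counted in $\bar\pi$ satisfies $|z_{j,r,i}(0)|\le2x$ or $\max_\tau|(Eq_{j,r})_i|\ge x$. We count the first kind by the empirical distribution bound and the second by Markov's inequality. This gives
$$\bar\pi\lesssim\frac xs+\varpi+\frac{\bar\pi+K\varpi\zeta}{K_1^2K^2},$$
with a constant independent of $K_1$. Choose $K_1$ large enough to absorb the term in $\bar\pi$ on the right. Then $\bar\pi\lesssim K\varpi\zeta^2$. Since $\frac1n\sum_i\beta_i\lesssim K\omega\zeta^2$, part 2 follows.

**Step 4: every example.** Combine (13), (14), part 2 and the entrywise bound in (P4). For every $i$,
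$$\frac1m\sum_{j,r}|X_{j,r,i}(t)|\lesssim K\omega\zeta^{3/2}+\sqrt{\frac\zeta d}\sum_ke_k\lesssim K\omega\zeta^{3/2}+\frac{K\zeta^{7/2}n^{3/2}}{d\min\{1,s\}}=o(s).$$
The last step uses $\omega\le s\varpi$ and case (B).

At least $(\Phi(-0.1)-o(1))m$ filters with $j=y_i$ have $z_{j,r,i}(0)\ge s/10$. Only $o(m)$ of them have $|X_{j,r,i}(t)|>s/10$. The rest are active by (2), because $\rho_{j,r,i}\ge0$. Since $\Phi(-0.1)>0.46$, part 3 follows. ∎

### C.4 Proof of Proposition 5.2

The claim at time $0$ follows from (P2). Suppose it holds up to time $t-1$. One step increases $R$ by at most $a\sqrt{2n}$ and $\|\lambda\|_1$ by at most $an$. Hence (H$_t$) holds.

In case (A), Lemma C.3 shows that regular examples contribute $O(nL)$ to $\|\lambda(t)\|_1$ and $O(nL^2)$ to $R(t)^2$. For $i\in\mathcal B$, we have $\lambda_i\le at$ and
$$\frac1m\sum_{j,r}\rho_{j,r,i}^2\le\lambda_iQ_i\lesssim at(L+\beta_i).$$
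By (11), these examples contribute $o(n)$ to $\|\lambda(t)\|_1$ and $o(nL)$ to $R(t)^2$.

In case (B), (11) and (12) give $\|\lambda(t)\|\lesssim\sqrt nL$. We then use $R\le\sqrt2\|\lambda\|$ and $\|\lambda\|_1\le\sqrt n\|\lambda\|$. Lemma C.5 gives the activity claim at time $t$.

In both cases the resulting constants do not depend on $K$. Choosing $K$ larger than them closes the induction. ∎

From now on $K$ is an absolute constant, and the results of this appendix hold for every $1\le t\le T$.

## Appendix D. Training Loss and Signal Growth

Throughout the rest of the paper, $1/a\le t\le T$.

### D.1 Proof of Theorem 4.2, Part 1

**Case (A).** Regular examples have $\ell(M_i)\le e^{-M_i}\lesssim1/(at)$, by (9) and Lemma C.3. The others have $\ell(M_i)\le2+3\beta_i$, by (9). Their total loss is $o(n/(aT))$ by (11).

**Case (B).** Consider a step $\tau<t$, and write $\mathbf g=(g_i(\tau))_i$. Without interference, every change in $\rho_{j,r,i}$ weakly increases $y_ih_\tau(u_i)$. Each active filter with $j=y_i$ increases it by $ag_i/m$. Proposition 5.2 therefore gives
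$$\Delta M_i\ge\frac{ag_i}4-D_i,\qquad D_i=\frac1m\sum_{j,r}\big(|\Delta X_{j,r,i}|+|\langle\Delta w_{j,r},v\rangle|\big).$$
We have $\|\Delta\rho_{j,r}\|\le a\|\mathbf g\|$ and $|\Delta\gamma_{j,r}|\le a\sqrt n\|\mathbf g\|$. By (P1), it follows that $\|D\|\lesssim(\omega+\kappa)a\|\mathbf g\|=o(a\|\mathbf g\|)$. Since $\ell$ is decreasing and $\ell''\le1/4$,
$$n\,\Delta L_S\le-\Big\langle\mathbf g,\frac{a\mathbf g}4-D\Big\rangle+\frac18\Big\|\frac{a\mathbf g}4-D\Big\|^2\le-\frac a8\|\mathbf g\|^2.$$

For every real $M$, we have $\ell(M)\le2g(M)(1+\sigma(-M))$. Also $M_i\ge-3\beta_i-1$. Cauchy–Schwarz and (11) thus give $nL_S\lesssim\sqrt n\|\mathbf g\|$.

Hence $\Delta L_S\le-caL_S^2$ for an absolute constant $c>0$. So $1/L_S$ grows by at least $ca$ per step, which proves the claim. ∎

### D.2 Growth of the Signal

**Lemma D.1.** Every filter satisfies $\gamma_{j,r}(t)\gtrsim(1-2p)nL$. In case (B), we also have $\lambda^\circ(t)\asymp L$ and
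$$\gamma_{j,r}(t)=(1-2p+o(1))\frac{n\lambda^\circ(t)}2,\qquad\|Q(t)\|=(1+o(1))\sqrt n\,\Psi(\lambda^\circ(t)).$$

*Proof.* At every step, at least one of the clusters $\{i:\hat y_i=1\}$ and $\{i:\hat y_i=-1\}$ contributes to $\Delta\gamma_{j,r}$ in (1).

**Case (A).** Let $g_{\min}$ be the smallest $g_i(\tau)$ among regular examples. By (P1), (11) and Lemma C.3, the regular examples of either cluster satisfy
$$\sum y_i\hat y_ig_i\ge\Big(\frac{1-p-4.5p}2-o(1)\Big)ng_{\min}\gtrsim\frac n{1+a\tau},$$
because $p\le1/6$. Multiplying by $a$ and summing over $\tau<t$ gives at least a constant times $nL$. The remaining examples change $\gamma_{j,r}(t)$ by at most $at|\mathcal B|=o(n)$.

**Case (B).** We first check that, almost surely, exactly one cluster contributes. Condition on data satisfying (P1). For each of the finitely many activation patterns, the update with that pattern frozen is the identity plus an $O(a)$-Lipschitz map. It is thus bi-Lipschitz, and preimages of null sets are null. By induction, $W(\tau)$ has a density, so $\langle w_{j,r}(\tau),v\rangle\ne0$ almost surely.

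Let $\mathcal B'=\{i:e_i>C^{-1/4}\}$, which contains $\mathcal B$. By Lemma C.5, $|\mathcal B'|=o(n)$. For $i\notin\mathcal B'$, Lemma C.5 and (8) give $M_i=\Psi(\lambda_i)+o(1)$. Lemma C.4 then gives $\lambda_i=\lambda^\circ+o(1)$. Uniformly in $\tau\le t$, it follows that
$$g_i=(1+o(1))\,g(\Psi(\lambda^\circ)),\qquad Q_i=\Psi(\lambda^\circ)+o(1).$$
In particular, $\lambda^\circ(t)\asymp L$ by Lemma C.3.

By (P1), the examples outside $\mathcal B'$ in either cluster contribute $(1-2p+o(1))\,n\,\Delta\lambda^\circ/2$ to $\Delta\gamma_{j,r}$. By (11) and (12),
$$\sum_{i\in\mathcal B'}\big(\lambda_i(t)^2+Q_i(t)^2\big)=o(nL^2).$$
So $\mathcal B'$ changes $\gamma_{j,r}(t)$ by $o(nL)$ and $\|Q(t)\|^2$ by $o(nL^2)$. This proves both formulas. The lower bound follows once $C$ is large in terms of $p$. ∎

## Appendix E. Test Error Analysis

Let $u\sim N(0,I/d)$ be a fresh noise patch. Put $A_{+1}=h_t(v)$ and $A_{-1}=-h_t(-v)$. Then $\hat yf=A_{\hat y}+\hat yh_t(u)$, and
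$$L^{0-1}_{\mathcal D}=p+(1-2p)\mathcal E,\qquad\mathcal E=\mathbb P(\operatorname{sign}f\ne\hat y).\tag{15}$$
Proposition 5.2 gives
$$\|W(t)-W(0)\|_F^2\lesssim m\big(R^2+\nu^2\|\lambda\|_1^2\big)\lesssim mnL^2.\tag{16}$$
Also,
$$\bar w(t)=\bar w(0)+\sum_iy_iQ_iu_i+\frac1m\sum_{j,r}\gamma_{j,r}v.$$
The first and last terms have norm $o(\sqrt nL)$. By (P1), (11) and Lemma C.3,
$$\|\bar w(t)\|=(1+o(1))\|Q(t)\|\gtrsim\sqrt nL.\tag{17}$$
Finally, write $b_{j,r}=\langle w_{j,r}(0),v\rangle$. By (10),
$$A_{\hat y}=\frac1m\sum_r\Big[\sigma(\hat yb_{\hat y,r}+\nu^2\gamma_{\hat y,r})-\sigma(\hat yb_{-\hat y,r}-\nu^2\gamma_{-\hat y,r})\Big]+o(\omega L).\tag{18}$$
If every $\gamma$ is replaced by zero, the average in (18) equals $\hat yh_0(\hat yv)=o(\omega)$.

### E.1 Test Error Upper Bound

*Proof of Theorem 4.2, part 2.* The average in (18) is nondecreasing in every $\gamma$. By (P2), at least $(1/2-o(1))m$ filters have $\hat yb_{\hat y,r}\ge0$. Lemma D.1 and $\kappa=\omega\sqrt\Lambda$ therefore give
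$$A_{\pm1}\ge\big(c(1-2p)\sqrt\Lambda-o(1)\big)\omega L$$
for an absolute constant $c>0$.

The function $h_t$ is $\sqrt{2/m}\,\|W(t)\|$-Lipschitz. By (P3), (4) and (16), this constant is $O(\sqrt nL)$. By (P3) and (16),
$$|\mathbb Eh_t(u)|=\frac1{\sqrt{2\pi d}}\Big|\frac1m\sum_{j,r}j\|w_{j,r}(t)\|\Big|\lesssim\omega L.$$
An error requires $|h_t(u)|\ge\min\{A_{+1},A_{-1}\}$. For $\Lambda\ge C_1$, Gaussian concentration thus gives
$$\mathcal E\le2\exp\big(-c'(1-2p)^2\Lambda\big)\le\exp(-\Lambda/C_2).$$
Now apply (15). ∎

### E.2 Test Error Lower Bound

*Proof of Theorem 4.2, part 3.* The pairs $(x,\hat y)$ and $(-x,-\hat y)$ have the same law. By (3), their margins add up to
$$\hat yf(x)-\hat yf(-x)=\langle\bar w,v\rangle+\hat y\langle\bar w,u\rangle.$$
When this sum is negative, at least one of the two points is misclassified. Hence
$$\mathcal E\ge\frac12\Phi\Big(-\frac{\sqrt d\,\langle\bar w,v\rangle}{\|\bar w\|}\Big).$$
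We have $\langle\bar w,v\rangle=A_{+1}+A_{-1}$. By (8) and (17), the ratio above is at most $x+0.1$, where $x=O(\sqrt\Lambda)$ is nonnegative.

For $x\le0.1$, we have $\Phi(-x-0.1)\ge0.42$. For $x>0.1$, the Gaussian tail lower bound gives $\Phi(-2x)\ge0.4e^{-c''x^2}$ for an absolute constant $c''$. Thus $\mathcal E\ge\frac15e^{-C_3\Lambda}$, and (15) finishes the proof. ∎

### E.3 Exact Test Error

*Proof of Theorem 4.3.* Write $\lambda^\circ=\lambda^\circ(t)$ and $B=(1-2p)\kappa\lambda^\circ/2$.

**The signal.** By Lemma D.1, replacing every $\nu^2\gamma_{j,r}$ in (18) by $B$ costs $o(\kappa L)$. The resulting average exceeds its value at $B=0$ by
$$\int_0^B\frac1m\sum_r\Big[\mathbf 1\{\hat yb_{\hat y,r}>-x\}+\mathbf 1\{\hat yb_{-\hat y,r}>x\}\Big]dx.$$
By (P2) and the symmetry of the Gaussian law, the integrand is $1+o(1)$ uniformly in $x$. Therefore
$$A_{\pm1}=(1-2p+o(1))\frac{\kappa\lambda^\circ}2+o(\omega L).\tag{19}$$

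**The mean of the even part.** Let $D_{j,r}=w_{j,r}(t)-w_{j,r}(0)$, which lies in the range of $P$. Then
$$\big|\|w_{j,r}(t)\|-\|w_{j,r}(0)\|\big|\le\frac{2\|Pw_{j,r}(0)\|\|D_{j,r}\|+\|D_{j,r}\|^2}{\|w_{j,r}(0)\|}.$$
Since $\mathbb Eh_t^{\rm e}(u)=\mathbb Eh_t(u)$, the formula in Section E.1 applies. With (P3), (P4) and (16), it gives
$$|\mathbb Eh_t^{\rm e}(u)|\lesssim d^{-1/2}+\omega^2L+\omega^2L^2/s=o(\omega L).$$

**The variance of the even part.** If $Z,Z'$ are standard Gaussians with correlation $c$, then $0\le\operatorname{Cov}(|Z|,|Z'|)\le c^2$. This holds because the Hermite expansion of $|\cdot|$ contains only even degrees and $\operatorname{Var}|Z|\le1$.

Training does not change $(I-P)w_{j,r}$, so (P4) gives $\|w_{j,r}(t)\|\ge s\sqrt d/2$. Hence
$$\operatorname{Var}h_t^{\rm e}(u)\le\frac{\|W(t)W(t)^\top\|_F^2}{m^2s^2d^2}.$$
The numerator is the fourth power of the Schatten $4$-norm of $W(t)$. By the triangle inequality for that norm, (P3) and (16), it is
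$$O\big(s^4\min\{m,d\}(m+d)^2+m^2n^2L^4\big).$$
Using (4) and $\omega L/s\le\varpi\zeta=o(1)$, we obtain
$$\operatorname{Var}h_t^{\rm e}(u)\lesssim s^2(m^{-1}+d^{-1})+\omega^4L^4/s^2=o(\omega^2L^2).$$

**Conclusion.** By (17) and Lemma D.1, the variable $\frac12\langle\bar w,u\rangle$ is a centered Gaussian with standard deviation
$$(1+o(1))\frac{\omega\Psi(\lambda^\circ)}2\asymp\omega L.$$
The even part in (3) is $o(\omega L)$ in $L^2$. By Chebyshev's inequality and the bound on the Gaussian density, discarding it changes $\mathcal E$ by $o(1)$. With (19) and $\kappa/\omega=\sqrt\Lambda$, the error probability for either value of $\hat y$ is
$$\Phi\Big(-(1-2p+o(1))G_t\sqrt\Lambda+o(1)\Big)+o(1).$$
Both $\Phi'(x)$ and $x\Phi'(x)$ are bounded. For fixed $p<1/2$, this expression is therefore $\Phi(-(1-2p)G_t\sqrt\Lambda)+o(1)$, uniformly in $\Lambda$ and $t$. Substituting into (15) and taking $C$ large proves the theorem. ∎
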